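# Noise Equilibria of Stochastic Gradient Descent Store the Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Along an exponential symmetry, stochastic gradient descent (SGD) drifts toward a noise equilibrium and forgets its initialization. We ask what it records instead. The answer can be the entire training set, even when the trained function records nothing.

We consider a student trained on private inputs with labels sampled from a teacher, in the limit of a small learning rate and over a range of weight decays. For regression, we prove that the law of the trained function becomes independent of the inputs in total variation. In the same run, every Noether charge reports one linear statistic of the inputs. For a product of two $d\times d$ matrices on random features, these statistics determine $N$ inputs of dimension $m$ up to the sharp threshold $Nm=d(d+1)/2-1$. For a two-layer linear network, a polynomial-time algorithm recovers $\Theta(d^2)$ sparse inputs from one checkpoint, without knowing the teacher or the initialization.

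## 1 Introduction

With learning rate $\eta$ and weight decay $\gamma$, SGD performs the update

$$\theta_{s+1}=(1-\eta\gamma)\theta_s-\eta g_s,\qquad g_s=\nabla\ell(\theta_s,z_s).\tag{1}$$

Suppose that $\ell$ is invariant under $\theta\mapsto e^{\lambda A}\theta$ for a symmetric matrix $A$. Ziyin, Wang, Li and Wu [1] call this an exponential symmetry. They show that gradient noise drives the Noether charge $\theta^\top A\theta$ toward a *noise equilibrium* set by the gradient covariance.

The gradient covariance depends on the data, while motion along a symmetry changes no prediction. SGD therefore writes data into coordinates that no query to the model can read. How much does it write there, and can the weights reveal training data about which the function is silent?

**Contribution.** We answer both questions when the labels are sampled afresh from a realizable teacher, as in distillation on private inputs. We show that

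1. each exponential symmetry records one linear statistic of the training inputs (Theorem 4.1);
2. the trained function is asymptotically independent of the inputs, so that for regression unlimited exact queries cannot tell two disjoint training sets apart (Theorem 4.2);
3. at a suitable finite precision, these statistics are all that the weights reveal (Theorem 4.3);
4. the statistics can determine the whole training set, up to a sharp capacity (Theorem 5.2), and in polynomial time for sparse inputs (Theorem 5.3).

Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 gives the general results, which Section 5 applies to matrix factorizations and ReLU networks. The Appendix contains the proofs.

## 2 Related Works

The closest work is Ref. [1], which derives the equilibrium condition and its dependence on the input covariance in linear networks. Kunin et al. [2] had expressed rescaling charges as moving averages of squared gradients. Later works use such equilibria to predict which of many equivalent parameterizations SGD selects [3, 4]. The formula in Theorem 4.1 is the one these theories predict. We prove it for the discrete iterates and study its inverse problem. It is also known that SGD fluctuates isotropically when the noise covariance equals the Hessian (see [5]). Theorem 4.2 turns this into a total variation statement that holds together with Theorem 4.1.

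On the privacy side, Sablayrolles et al. [6] find that, under a Gibbs assumption, access to the weights does not improve optimal membership inference. Suri et al. [7] argue from a quadratic model of SGD that the weights reveal more than the loss at the queried point. We separate the weights from the *entire function*. The reconstruction attacks of [8], and those for convex models in [9], solve first-order optimality conditions. These conditions carry no information here, because the teacher is optimal for every input. A malicious training algorithm can hide data in weights [10], whereas we use unmodified SGD. We know of no earlier separation of this kind.

## 3 Preliminaries

**Setup and Notations.** Let $f_\theta$, $\theta\in\mathbb R^p$, be a model, $\theta^\circ$ a teacher, and $D=(x_1,\dots,x_N)$ the training inputs. Each step of (1) draws $x$ uniformly from $D$ and draws a fresh label $y$. We consider two cases.

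- *Regression:* $y=f_{\theta^\circ}(x)+\varepsilon$ with $\varepsilon\sim\mathcal N(0,I)$, and $\ell=\frac12|f_\theta(x)-y|^2$.
- *Classification:* $y$ is sampled from the teacher's softmax, and $\ell$ is the cross-entropy.

Let $L(\theta)=\mathbb E[\ell(\theta,z)-\ell(\theta^\circ,z)]\ge0$. Let $F_x(\theta)$ be the Fisher information of the model at input $x$, and put

$$H_D(\theta)=\frac1N\sum_iF_{x_i}(\theta).$$

Wherever $f_\theta=f_{\theta^\circ}$, both $\nabla^2L$ and the gradient covariance equal $H_D$. Matrix norms are Frobenius norms. In all limits $\eta\to0$, the model, the data and $\theta_0$ are fixed.

**Symmetry.** Let $\mathcal G\subset GL(p)$ be a closed group, stable under transposition, with $f_{G\theta}=f_\theta$ for all $G\in\mathcal G$. Let $\mathfrak g$ be its Lie algebra. The symmetric matrices in $\mathfrak g$ form the space $\mathcal A$ of exponential symmetries. Put $K=\mathcal G\cap O(p)$ and assume $\mathcal G=K\exp\mathcal A$. We assume that $\theta\mapsto f_\theta(x_i)$ is smooth on a $\mathcal G$-invariant open set $\Omega\ni\theta^\circ$.

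Let $P_{\mathcal A}$ be the orthogonal projection onto $\mathcal A$. The matrix

$$C(\theta)=P_{\mathcal A}(\theta\theta^\top)$$

collects all the charges, since $\langle C(\theta),A\rangle=\theta^\top A\theta$. Write $M=\mathcal G\theta^\circ$. Throughout Section 4 we assume the following.

- **(A1)** The teacher is balanced, $C(\theta^\circ)=0$, and $A\theta^\circ\ne0$ for all nonzero $A\in\mathcal A$.
- **(A2)** The inputs locally determine the function: $\ker H_D(\theta^\circ)=\mathfrak g\theta^\circ$.
- **(A3)** The gradient flow of $L$ from $\theta_0$ stays in $\Omega$ and converges to a point of $M$.

**Training Regime.** We observe the iterate $\theta_t$, where $t$ and $\gamma\ge0$ depend on $\eta$. Define

$$a=(1-\eta\gamma)^2,\qquad \Lambda=\sum_{j=0}^{t-1}a^j,\qquad \kappa=\eta^2\Lambda,\qquad \delta=\kappa+\sqrt\eta+\frac1{\eta t}.$$

**Definition 3.1.** A schedule is *admissible* if

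- $\gamma=o(\sqrt\eta)$ and $\kappa\to0$;
- $\eta^{-1}\log(1/\eta)\ll t\le\eta^{-b}$ for some fixed $b$;
- either $\eta\gamma t\ge\log(1/\eta)$ or $C(\theta_0)=0$.

The main example is the *equilibrium regime*:

$$\eta\ll\gamma\ll\sqrt\eta,\qquad \frac{\log(1/\eta)}{\eta\gamma}\le t\le\eta^{-b}.$$

It allows any initial charge and has $\kappa\sim\eta/(2\gamma)$. A second example is training without weight decay from a balanced initialization for $t\ll\eta^{-2}$ steps, where $\kappa=\eta^2t$. All schedules below are admissible, so $\delta\to0$.

## 4 What the Noise Equilibrium Records

### 4.1 The Charges Measure the Inputs

Symmetry gives $g_s^\top A\theta_s=0$ for $A\in\mathcal A$. As in [1, 2], the update (1) therefore implies

$$C(\theta_{s+1})=a\,C(\theta_s)+\eta^2C(g_s).\tag{2}$$

No term is linear in the gradient noise. For this reason the charges can be read accurately even when they are very small.

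**Theorem 4.1.** *The charges of the trained model satisfy*

$$\frac{C(\theta_t)}{\kappa}=\frac1N\sum_{i=1}^NP_{\mathcal A}F_{x_i}(\theta_t)+O_P(\delta).\tag{3}$$

Anyone who holds $\theta_t$ and knows the schedule can compute the left side. They can also compute the map $x\mapsto P_{\mathcal A}F_x(\theta_t)$. The weights thus provide $\dim\mathcal A$ known linear measurements of the empirical distribution of $D$.

### 4.2 The Function Forgets the Inputs

Let $\mathcal V=(\mathfrak g\theta^\circ)^\perp$. This space does not depend on $D$.

**Theorem 4.2.** *There is a random vector $Y\in\mathcal V$ such that*

$$f_{\theta_t}=f_{\theta^\circ+\sqrt\eta\,Y}$$

*with probability tending to one, and $Y\to\mathcal N(0,\frac12I_{\mathcal V})$ in distribution.*

*For regression, the convergence holds in total variation. Consequently, for any two training sets satisfying the assumptions, the total variation distance between the laws of the two trained functions tends to zero.*

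The two training sets may be disjoint and of different sizes. For classification, the same conclusion holds once $Y$ is blurred by independent Gaussian noise of any fixed positive variance.

**Remark.** The two bounds on $\gamma$ in the equilibrium regime have different roles. The upper bound hides the data-dependent bias of weight decay beneath fluctuations of size $\sqrt\eta$. The lower bound keeps the weights nearly balanced, so that the shape of these fluctuations does not depend on the data. The remaining imbalance, of size $\kappa$, is what Theorem 4.1 reads.

### 4.3 Nothing Else Is Recorded

For a converse, we model weights released at finite precision and in a random hidden basis:

$$\tilde\theta=\tilde Q\theta_t+\rho\kappa\,\zeta.\tag{4}$$

Here $\tilde Q$ is uniform on $K$ and $\zeta\sim\mathcal N(0,I_p)$, independently of each other and of the run.

**Theorem 4.3.** *Let $\rho\to0$ with $\delta+\sqrt\eta/\kappa=o(\rho)$, which is possible in the equilibrium regime. Then:*

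1. *Eq. (3) holds for $\tilde\theta$ with error $O_P(\rho)$;*
2. *if $P_{\mathcal A}H_D(\theta^\circ)=P_{\mathcal A}H_{D'}(\theta^\circ)$, the total variation distance between the laws of $\tilde\theta$ under $D$ and $D'$ tends to zero.*

By part 1, the reconstructions below also work from $\tilde\theta$, with $\rho$ in place of $\delta$.

## 5 Applications

All examples are regression problems. In each of them, Theorem 4.2 shows that the trained function asymptotically reveals nothing about $D$.

### 5.1 Matrix Factorization

Let $f_\theta(x)=UW\phi(x)$, where $U,W\in\mathbb R^{d\times d}$ are trained and $\phi$ is a known, frozen feature map. The teacher is an invertible matrix $V$, and $GL(d)$ acts by $(U,W)\mapsto(UG^{-1},GW)$. There are $q=d(d+1)/2$ independent exponential symmetries. Put

$$S_D=\frac1N\sum_i\phi(x_i)\phi(x_i)^\top,\qquad S_D^0=S_D-\frac{\operatorname{Tr}S_D}{d}I.$$

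**Proposition 5.1.** *If $S_D$ is invertible, then (A1)–(A3) hold for almost every initialization, and the trained factors satisfy*

$$\hat S:=\frac1{d\kappa}\,W^{-1}\big(U^\top U-WW^\top\big)W^{-\top}=S_D^0+O_P(\delta).\tag{5}$$

*Moreover, $S_D^0$ and $P_{\mathcal A}H_D(\theta^\circ)$ determine each other.*

The estimator $\hat S$ uses neither $V$ nor $\theta_0$. Releasing the product $UW$, or factors recomputed from it, removes the leak without changing any prediction.

### 5.2 Storage Capacity

Let the coordinates of $\phi:[0,1]^m\to\mathbb R^d$ be independent centered Gaussian fields with $C^1$ paths. Assume that their values at any finite set of distinct points have a nondegenerate covariance.

**Theorem 5.2.** *Let $N\ge d$.*

1. *Suppose $Nm<q-1$, and let $D$ consist of $N$ distinct points. For almost every $\phi$ and initialization, any minimizer of $|S_{D'}^0-\hat S|$ over $D'\in([0,1]^m)^N$ converges in probability to $D$, up to order.*
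2. *Suppose $Nm>q-1$. For almost every $\phi$, each $D$ in an open dense set has a continuum of alternatives $D'$ with $S_{D'}$ invertible and $S_{D'}^0=S_D^0$. Under the conditions of Theorem 4.3, no test based on $\tilde\theta$ asymptotically distinguishes $D$ from such a $D'$.*

Thus all but one of the $q$ symmetries store one real coordinate of the training set each.

### 5.3 Efficient Reconstruction

Now let $\phi(x)=x$, so that the model is an ordinary two-layer linear network. Fix $k\ge7$. Suppose the inputs have independent, uniformly random supports of size $k$, and that their nonzero entries have a joint density given the supports. One may think of users who each rate $k$ of $d$ items.

Call four distinct indices $\{a,b,c,e\}$ a *tetrad* of a symmetric matrix $S$ if

$$S_{ab}S_{ce}=S_{ac}S_{be}=S_{ae}S_{bc}\ne0.$$

This is Spearman's test for a single common factor. Starting from $S=N\hat S$, the decoder repeats the following steps $N$ times.

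1. Find a triple $\{a,b,c\}$ that forms a tetrad with $k-3$ further indices.
2. Set $x_a=\sqrt{S_{ab}S_{ac}/S_{bc}}$. Set $x_e=S_{ae}/x_a$ for the other $k-1$ indices found, and set the remaining entries to zero.
3. Output $x$ and replace $S$ by $S-xx^\top$.

In the tetrad test, a quantity counts as zero if its absolute value is at most $\sqrt\delta$.

**Theorem 5.3.** *Let $2d\log d\le N\le d^2/(6k^4)$. With probability $1-O_k(1/d)$ over $D$, the following holds for almost every initialization. With probability tending to one as $\eta\to0$, the decoder returns every training input, up to sign and with error $O_P(\delta)$. It uses $O(Nd^4)$ arithmetic operations.*

The signs cannot be recovered, because replacing $x_i$ by $-x_i$ leaves the law of SGD unchanged. The order $d^2$ is optimal for decoding from (4). Indeed, the inputs have $Nk$ free entries, and the dimension count of Theorem 5.2(2) applies once $Nk>q-1$.

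For $V=I$, the network computes the identity map up to asymptotically data-independent noise, while its two factors contain $\Theta(d^2)$ training samples.

### 5.4 ReLU Networks

Rescaling symmetry alone already leaks. Let $f_\theta(x)=\sum_ju_j(w_j^\top x)_+$ on $\mathbb R^m$, $m\ge2$, with both layers trained. Let the teacher have $|u_j|=|w_j|>0$ and pairwise nonparallel directions $\hat w_j=w_j/|w_j|$.

**Proposition 5.4.** *Let the inputs be independent standard Gaussians. Almost surely, for all large $N$ and all $\theta_0$ sufficiently near $\theta^\circ$, (A1)–(A3) hold and each trained neuron satisfies*

$$\frac{|w_j|^2-u_j^2}{\kappa|w_j|^2}=\frac1N\sum_i\mathbf 1\{\hat w_j^\top x_i>0\}\big(|x_i|^2-(\hat w_j^\top x_i)^2\big)+O_P(\delta).\tag{6}$$

*Suppose that the teacher's matrices $\hat w_j\hat w_j^\top$, over the neurons active on $x_N$, span the symmetric matrices. Then an observer who knows the other inputs can recover $x_N$ by solving a linear system.*

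## 6 Conclusion

The drift that erases the initialization also writes the training inputs into the symmetry directions. This record can be complete while the function carries no trace of the inputs. A privacy audit of a model's predictions therefore cannot certify its weights.

Our results have three limitations. They are asymptotic in $\eta$ at fixed dimension, and we do not quantify how small $\eta$ must be. They assume fresh labels from a realizable teacher; with fixed noisy labels, the minimizer itself depends on the data. Finally, the decoder that attains the sharp capacity is not known to be efficient.

## Appendix: Proofs

Constants in $\lesssim$ do not depend on $\eta$, and $c>0$ denotes such a constant. We write $C_s=C(\theta_s)$ and $L_s=L(\theta_s)$.

### A.1 Geometry of the Orbit

**Lemma A.1.** *For $Q\in K$ and $A\in\mathcal A$, we have $|C(Qe^A\theta^\circ)|\gtrsim|A|$. The orbit $M$ is a closed submanifold, each set $M_R=\{\theta\in M:|C(\theta)|\le R\}$ is compact, and $M_0=K\theta^\circ$.*

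*Each $M_R$ has a compact neighborhood $\mathcal U\subset\Omega$ on which the nearest-point projection $\Pi$ onto $M$ is smooth and*

$$L\asymp|\nabla L|^2\asymp|\theta-\Pi\theta|^2,\tag{7}$$

$$|\partial\Pi(\theta)v|\lesssim\sqrt L\,|v|\quad(v\perp\mathfrak g\theta),\qquad |\partial\Pi(\theta)\theta|\lesssim|C(\theta)|+\sqrt L.\tag{8}$$

*Proof.* The first claim is the convexity argument of Kempf and Ness. Let $|A|=1$, let $\mu_j$ be the eigenvalues of $A$, and let $r_j$ be the squared components of $\theta^\circ$ in its eigenbasis. By (A1), $\sum\mu_jr_j=0$ and $\sum\mu_j^2r_j\gtrsim1$. Hence

$$\sum_{\mu_j>0}\mu_jr_j=\frac12\sum_j|\mu_j|r_j\gtrsim1,$$

and Cauchy–Schwarz gives $\sum_{\mu_j>0}\mu_j^2r_j\gtrsim1$. For $\lambda\ge0$,

$$\langle C(e^{\lambda A}\theta^\circ),A\rangle=\sum_j\mu_j(e^{2\lambda\mu_j}-1)r_j\ge2\lambda\sum_{\mu_j>0}\mu_j^2r_j\gtrsim\lambda.$$

Since $|C|$ is $K$-invariant, the first claim follows, and with it the claims about $M_R$. The orbit is then closed, and a closed orbit is an embedded submanifold.

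By (A2) and invariance, $\ker\nabla^2L$ is the tangent space at every point of $M$. Taylor expansion in the normal directions gives (7).

The derivative $\partial\Pi(\theta)$ is the orthogonal projection onto $\mathfrak g\Pi\theta$, up to an error $O(\sqrt L)$. The map $X\mapsto X\Pi\theta$ has constant rank. So every unit tangent vector at $\Pi\theta$ equals $X\Pi\theta=X\theta+O(\sqrt L)$ for some bounded $X\in\mathfrak g$. Now (8) follows from $\langle v,X\theta\rangle=0$ and $|\langle\theta,X\theta\rangle|\le|X|\,|C(\theta)|$. ∎

### A.2 Confinement

In Sections A.2 and A.3, we replace the regression noise by $0$ whenever $|\varepsilon|>\log(1/\eta)$. This changes the run with probability $o(1)$. It preserves the mean gradient and changes its second moment by $o(\eta)$. On compact subsets of $\Omega$, the gradients are then $O(\log(1/\eta))$ and have bounded moments of every order.

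**Lemma A.2.** *Take $R=|C_0|+2$ in Lemma A.1. For every $\alpha>0$ there are $s_0=O(1/\eta)$ and a stopping time $\tau$ with $\mathbb P(\tau>t)\ge1-\alpha$ for small $\eta$, such that the following holds. Before $\tau$, the iterates stay in a fixed compact subset of $\Omega$, and they lie in $\mathcal U$ from time $s_0$ on. For $s_0\le s\le t$,*

$$\mathbb E[L_s;\,s<\tau]\lesssim e_s^2+\eta,\qquad \mathbb E[|C_s|;\,s<\tau]\lesssim a^s|C_0|+\kappa,\tag{9}$$

*where $e_s=\exp(-c\eta(s-s_0)_+)$.*

*Proof.* For small $l>0$, the compact set

$$\mathcal U'=\{\theta\in\mathcal U:\ L\le l,\ |C|\le R-1\}$$

lies in the interior of $\mathcal U$. Gradient flow conserves $C$. By (A3), at a large time $T_0$ it lies in the interior of $\mathcal U'$ and has $L<\alpha l/4$.

Put $s_0=\lceil T_0/\eta\rceil$. Since $\gamma\to0$, SGD follows the flow up to step $s_0$, uniformly in probability. Let $\tau$ be the first time it leaves a fixed compact neighborhood of the flow path before $s_0$, or lies outside $\mathcal U'$ from $s_0$ on.

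Let $\theta\in\mathcal U'$ and $\Delta=-\eta(g+\gamma\theta)$. For an integer $\beta\ge1$, Taylor expansion and (7) give

$$L^\beta(\theta+\Delta)\le L^\beta+\beta L^{\beta-1}\nabla L\cdot\Delta+O\big(L^{\beta-1}|\Delta|^2+|\Delta|^{2\beta}\big).$$

Using (7), $\gamma^2\le\eta$ and Young's inequality, we obtain

$$\mathbb E[L_{s+1}^\beta\mid\theta_s]\le(1-c\eta)L_s^\beta+O(\eta^{\beta+1}).\tag{10}$$

The case $\beta=1$ gives the first bound in (9). For $\beta>b$, the supermartingale maximal inequality shows that an exit through $L>l$ by time $t$ has probability at most $\alpha/2+o(1)$.

By (2),

$$|C_s|\le a^s|C_0|+\eta^2\sum_{j<s}a^{s-1-j}|g_j|^2.$$

Before $\tau$, the conditional means of the summands contribute $O(\kappa)$, which gives the second bound in (9). By Azuma's inequality, the centered part exceeds $1/2$ with probability at most $\exp(-c\eta^{-2}\log^{-4}(1/\eta))$. A union bound over $s\le t$ shows that an exit through $|C|>R-1$ has probability $o(1)$. No other exit is possible, because the steps are $o(1)$. ∎

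### A.3 Proof of Theorem 4.1

Fix $\alpha$ and stop all martingales at $\tau$. The weights $\omega_s=a^{t-1-s}/\Lambda$, $0\le s<t$, are nondecreasing and sum to one. By (2),

$$C_t/\kappa=a^tC_0/\kappa+\sum_{s<t}\omega_sC(g_s).$$

We have $\Lambda\gtrsim\min\{t,1/(\eta\gamma)\}\gtrsim1/\eta$. The first term is either zero or $O(\eta^2/\kappa)=O(\eta)$.

Since $\sum\omega_s^2\le1/\Lambda$, replacing each $C(g_s)$ by its conditional mean costs $O_P(\sqrt\eta)$. That mean is a Lipschitz function of $\theta_s$, and on $M$ it equals $P_{\mathcal A}H_D+o(\eta)$. Also $L_t=O_P(\eta)$ by (9). It therefore suffices to show

$$\sum_{s<t}\omega_s\,\mathbb E[|\theta_s-\theta_t|;\,t<\tau]\lesssim\delta.\tag{11}$$

For $s_0\le j<\tau$,

$$\Pi\theta_{j+1}-\Pi\theta_j=-\eta\,\partial\Pi\,(g_j-\nabla L)-\eta\,\partial\Pi\,\nabla L-\eta\gamma\,\partial\Pi\,\theta_j+O\big(\eta^2(1+|g_j|^2)\big).$$

Both $g_j$ and $\nabla L$ are orthogonal to $\mathfrak g\theta_j$. By (7) and (8), the first term is a martingale difference with conditional variance $O(\eta^2L_j)$. The second is $O(\eta L_j)$, and the third is $O(\eta\gamma(|C_j|+\sqrt{L_j}))$. Summing from $s$ to $t$ and using (7) and (9) gives

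$$\mathbb E[|\theta_s-\theta_t|;\,t<\tau]\lesssim e_s+a^s|C_0|+\sqrt\eta+(t-s)\big(\eta^2+\eta\gamma(\kappa+\sqrt\eta)\big).$$

This also holds for $s<s_0$, where $e_s=1$. We average the terms against $\omega_s$.

- Since $e_s$ is nonincreasing, $\sum\omega_se_s\le t^{-1}\sum e_s\lesssim1/(\eta t)$.
- If $C_0\ne0$, then $\sum\omega_sa^s=ta^{t-1}/\Lambda\lesssim\eta\gamma t\,e^{-2\eta\gamma t}\le\eta$.
- We have $\sum\omega_s(t-s)\le\Lambda$ and $\eta\gamma\Lambda\le1$, so the last term contributes $O(\kappa+\sqrt\eta)$.

This proves (11). Since $\alpha$ is arbitrary, the theorem follows. ∎

### A.4 Proof of Theorem 4.2

**Step 1: coordinates for the function.** Let $\mathfrak m$ be a complement in $\mathfrak g$ of $\{X:X\theta^\circ=0\}$. The map $(X,v)\mapsto e^X(\theta^\circ+v)$ is a local diffeomorphism from $\mathfrak m\times\mathcal V$ onto a neighborhood of $\theta^\circ$. Let $\nu(\theta)$ be the $\mathcal V$-component of its inverse.

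Then $f_\theta=f_{\theta^\circ+\nu(\theta)}$, and $\nu$ vanishes on $M$ near $\theta^\circ$. Its derivative at $\theta^\circ$ is the orthogonal projection $P$ onto $\mathcal V$. By (A2), $H=H_D(\theta^\circ)$ is positive definite on $\mathcal V$ and zero on $\mathcal V^\perp$.

Fix $T$ and put $n=\lfloor T/\eta\rfloor$. By Lemmas A.1 and A.2, outside an event of probability $2\alpha+o(1)$ we can write

$$Q^{-1}\theta_{t-n}=\bar\theta+\sqrt\eta\,u_0,\qquad Q\in K,\quad\bar\theta\in M,\quad\bar\theta=\theta^\circ+o(1),\quad|u_0|\le R_\alpha,$$

where $R_\alpha$ does not depend on $T$. SGD commutes with $Q$, and $Q$ does not change the function, so we may take $Q=I$. After conditioning on $\theta_{t-n}$, it suffices to treat deterministic sequences $\bar\theta\to\theta^\circ$ with $u_0$ convergent. Put

$$u_j=(\theta_{t-n+j}-\bar\theta)/\sqrt\eta,\qquad Y=\nu(\theta_t)/\sqrt\eta,$$

and number the last $n$ samples from $0$.

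**Step 2: weak convergence.** Let $\bar g_j$ and $\bar H_j$ be the gradient and Hessian of $\ell(\cdot,z_j)$ at $\bar\theta$. They are independent over $j$ and have bounded moments, with $\mathbb E\bar g_j=0$ and $\mathbb E\bar H_j\to H$. While $u_j$ is bounded and the label noise is at most $\log(1/\eta)$,

$$u_{j+1}=(I-\eta\bar H_j)u_j-\sqrt\eta\,\bar g_j+O\big(\eta^{3/2}\log(1/\eta)+\sqrt\eta\,\gamma\big).\tag{12}$$

The remainder is $o(\eta)$ because $\gamma=o(\sqrt\eta)$.

Let $\Phi_{i,j}=(I-\eta\bar H_{j-1})\cdots(I-\eta\bar H_i)$. The centered matrices $\eta(\bar H_j-\mathbb E\bar H_j)$ have total variance $O(\eta)$. Doob's and Gronwall's inequalities, together with $\Phi_{i,j}=\Phi_{0,j}\Phi_{0,i}^{-1}$, give

$$\max_{i\le j\le n}\big|\Phi_{i,j}-e^{-\eta(j-i)H}\big|=o_P(1).\tag{13}$$

The same inequalities show that the solution of (12) without remainder is uniformly $O_P(1)$. They also show that it changes by $o_P(1)$ if we replace $\bar H_j$ by $H$ and $\bar g_j$ by $g_j^\circ=\nabla\ell(\theta^\circ,z_j)\in\mathcal V$. By (13), the remainders have total effect $o_P(1)$. Therefore

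$$Y=\mu-\sqrt\eta\sum_{j<n}e^{-\eta(n-j)H}g_j^\circ+o_P(1),\qquad \mu=e^{-TH}P\lim u_0.\tag{14}$$

Since $\operatorname{Cov}g_j^\circ=H$, the central limit theorem gives $Y\Rightarrow\mathcal N(\mu,\Gamma_T)$, where

$$\Gamma_T=\int_0^THe^{-2rH}\,dr=\tfrac12\big(I-e^{-2TH}\big)\quad\text{on }\mathcal V.$$

**Step 3: total variation.** For regression we use the standard device of conditioning on all but finitely many Gaussian directions. Here $g_j^\circ=-J_j^\top\varepsilon_j$, where $J_j$ is the Jacobian of the model at $\theta^\circ$ for the $j$th input drawn. Define maps on $\mathcal V$ by

$$B_j=\sqrt\eta\,J_je^{-\eta(n-j)H},$$

and stack them into a matrix $B$. By the law of large numbers, $\Gamma:=B^\top B\to\Gamma_T$ in probability. Eq. (14) reads $Y(\varepsilon)=\mu+B^\top\varepsilon+o_P(1)$.

Now run the last $n$ steps with noise $\varepsilon+Bh$, where $h$ lies in a fixed ball of $\mathcal V$. This adds a term $O(\eta)$ to (12). By (13), $\max_j|u_j|$ remains $O_P(1)$, uniformly in $h$. Differentiating the exact update shows that $v_j=\partial_hu_j$ satisfies $v_0=0$ and

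$$v_{j+1}=\big(I-\eta\bar H_j+o_P(\eta)\big)v_j+\eta J_j^\top J_je^{-\eta(n-j)H}+o_P(\eta),$$

uniformly in $j$ and $h$. Here $\bar H_j$ is evaluated at the unperturbed noise. By (13), $v_n=\Gamma+o_P(1)$. Hence $\partial_hY(\varepsilon+Bh)=\Gamma_T+o_P(1)$, uniformly on the ball.

Write $\varepsilon=\varepsilon^\perp+B\xi$ with $\xi=\Gamma^{-1}B^\top\varepsilon$. Given the inputs drawn and $\varepsilon^\perp$, we have $\xi\sim\mathcal N(0,\Gamma^{-1})$, and the map $\Psi(h)=Y(\varepsilon^\perp+Bh)$ is deterministic.

Since $\xi=O_P(1)$, the preceding estimates give $\Psi(\xi)=\mu+\Gamma_T\xi+o_P(1)$, and $\partial\Psi=\Gamma_T+o_P(1)$ on every ball. So $\Psi$ converges in probability, in $C^1$ on every ball, to the invertible affine map $h\mapsto\mu+\Gamma_Th$. With probability tending to one, it is therefore injective on a given ball. The change of variables formula, with the radius then sent to infinity, shows that the law of $Y=\Psi(\xi)$ converges to $\mathcal N(\mu,\Gamma_T)$ in total variation.

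**Step 4: conclusion.** As $T\to\infty$, $\mathcal N(\mu,\Gamma_T)\to\mathcal N(0,\frac12I)$ in total variation, uniformly for $|u_0|\le R_\alpha$. Letting $T\to\infty$ and $\alpha\to0$ sufficiently slowly as $\eta\to0$ proves the claims about $Y$. The map $Y\mapsto f_{\theta^\circ+\sqrt\eta Y}$ does not involve $D$, which gives the last claim. ∎

### A.5 Proof of Theorem 4.3

Both sides of (3) are $K$-equivariant. The noise in (4) changes $C/\kappa$ by $O_P(\rho)$ and $H_D$ by $O_P(\rho\kappa)$. This proves part 1.

For part 2, note that $\sqrt\eta=o(\kappa)$. By Lemmas A.1 and A.2,

$$\theta_t=Qe^A\theta^\circ+O_P(\sqrt\eta),\qquad Q\in K,\quad|A|=O_P(\kappa).$$

Let $\mathcal L$ be the derivative of $A\mapsto C(e^A\theta^\circ)$ at $0$. It is invertible on $\mathcal A$, because $\langle\mathcal LA,A\rangle=2|A\theta^\circ|^2$. Theorem 4.1 gives $\mathcal LA=\kappa P_{\mathcal A}H_D(\theta^\circ)+O_P(\kappa\delta+\sqrt\eta)$. Therefore

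$$\theta_t=Q\Big(\theta^\circ+\kappa\big[\mathcal L^{-1}P_{\mathcal A}H_D(\theta^\circ)\big]\theta^\circ\Big)+o_P(\rho\kappa).$$

Shifting a Gaussian of scale $\rho\kappa$ by an independent vector of size $o_P(\rho\kappa)$ costs $o(1)$ in total variation. Finally, $\tilde QQ$ is uniform on $K$. Up to $o(1)$, the law of $\tilde\theta$ thus depends on $D$ only through $P_{\mathcal A}H_D(\theta^\circ)$. ∎

### A.6 Proof of Proposition 5.1

Polar decomposition gives $\mathcal G=K\exp\mathcal A$ with $K\cong O(d)$. The generator associated with a symmetric matrix $X$ is $(U,W)\mapsto(-UX,XW)$, and its charge is $\operatorname{Tr}X(WW^\top-U^\top U)$.

Splitting the singular values of $V$ equally between the factors gives a teacher satisfying (A1). Since $S_D$ is invertible, $\ker H_D$ consists of the pairs with $\dot UW+U\dot W=0$. These are the pairs $(-UX,XW)$ with $X$ arbitrary, which is (A2).

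The orbit $M=\{UW=V\}$ is the set of global minimizers. For a two-layer linear network with square loss and invertible input second moment, gradient flow converges to a global minimizer from almost every initialization [11]. This is (A3).

With labels drawn from the model itself, the gradients are $g_W=-U^\top\varepsilon\phi^\top$ and $g_U=-\varepsilon\phi^\top W^\top$. Hence

$$\mathbb E[g_U^\top g_U-g_Wg_W^\top]=d\,WS_DW^\top-(\operatorname{Tr}S_D)\,U^\top U.\tag{15}$$

By Theorem 4.1, $(U^\top U-WW^\top)/\kappa$ equals (15) up to $O_P(\delta)$. Since $W^{-1}=O_P(1)$ and $U^\top U=WW^\top+O_P(\kappa)$, Eq. (5) follows. At $\theta^\circ$, expression (15) equals $d\,WS_D^0W^\top$, which proves the last claim. ∎

### A.7 Proof of Theorem 5.2

For fixed $D$ with distinct points, $S_D$ is almost surely invertible because $N\ge d$.

**Part 1.** By (5), continuity and compactness, it suffices to show that almost surely no other multiset $D'$ of $N$ points has $S_{D'}^0=S_D^0$. We use a covering argument in the style of Bulinskaya's lemma.

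Cancel the common points of $D$ and $D'$. What remains of $D$ is a set $E$ of $n\ge1$ points. What remains of $D'$ consists of $j\le n$ distinct points $x_1',\dots,x_j'$ outside $E$, with multiplicities. There are finitely many choices of $E$, $j$ and the multiplicities, so we fix them.

Let $Z\in\mathbb R^{d\times n}$ have columns $\phi(x)$, $x\in E$, and let $\psi(Z)$ be the traceless part of $ZZ^\top$. Almost surely $Z$ has full rank. At such a point, $\partial\psi$ has rank

$$r_n=\begin{cases}nd-n(n-1)/2,&n<d,\\ q-1,&n\ge d.\end{cases}$$

Removing the trace loses no rank when $n<d$, because $I$ is not of the form $Z\dot Z^\top+\dot ZZ^\top$. In both cases $r_n>nm$. For $n<d$, this follows from $m<(q-1)/N<(d+1)/2$.

Cover the full-rank matrices by countably many compact sets $\mathcal Z$, each contained in a chart in which $r_n$ components of $\psi$ are coordinates. Uniformly in the matrix $B$,

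$$\operatorname{Leb}\{Z\in\mathcal Z:|\psi(Z)-B|\le h\}\lesssim h^{r_n}.$$

Cover the allowed configurations $(x_1',\dots,x_j')$ by countably many compact sets $\mathcal X$. On each $\mathcal X$, the conditional density of $Z$ given $\phi(x_1'),\dots,\phi(x_j')$ is uniformly bounded.

Suppose that $Z\in\mathcal Z$, that $\|\phi\|_{C^1}\le R'$, and that $S_{D'}^0=S_D^0$ for some configuration in $\mathcal X$. Then the equation holds up to $O(h)$ at a point of a fixed $h$-net of $\mathcal X$. The net has $O(h^{-jm})$ points, so this event has probability $O(h^{r_n-jm})$. Letting $h\to0$ and taking a countable union proves part 1.

**Part 2.** Almost surely, $S_D$ is invertible on a countable dense set of $D$, and hence on an open dense set. The $C^1$ map $D\mapsto S_D^0$ has locally constant rank on an open dense set, and this rank is at most $q-1<Nm$. By the constant rank theorem, its fibers there have positive dimension. Proposition 5.1 and Theorem 4.3 give the last claim. ∎

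### A.8 Proof of Theorem 5.3

Generate each support as a uniformly random ordered $k$-tuple of distinct coordinates. With probability at least $1-de^{-N/d}\ge1-1/d$, every coordinate comes first in some tuple. Some $d\times d$ minor of the data matrix is then a nonzero polynomial in the entries, so $S_D$ is almost surely invertible.

Call two samples *adjacent* if their supports share at least two coordinates.

**Lemma A.3.** *With probability $1-O_k(1/d)$, every connected family of samples has a member that shares at most four coordinates with the rest of the family.*

*Proof.* We first show that every connected family of $j$ samples covers at least $(k-2)j$ coordinates.

Choose the family and a spanning tree, rooted at its first sample. For each edge, choose two positions of the child and the positions of the parent that they match. Reveal the tuples from the root outward, with the matched positions first. Summed over the choices of positions, each edge has probability at most $k^4/d^2$.

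There are $(k-2)j+2$ unmatched positions. To cover fewer than $(k-2)j$ coordinates, at least three of them must repeat an earlier coordinate. Each does so with conditional probability at most $2kj/d$. The failure probability is therefore at most

$$\sum_{j\ge2}\frac{N^jj^{j-2}}{j!}\Big(\frac{k^4}{d^2}\Big)^{j-1}(kj)^3\Big(\frac{2kj}d\Big)^3\le\frac{8ek^6N}{d^3}\sum_{j\ge2}j^4\Big(\frac e6\Big)^{j-1}=O_k(1/d).$$

Let $n_a$ be the number of members of the family that contain a covered coordinate $a$. Outside the failure event, $\sum_a(n_a-1)\le2j$, so $\sum_{a:n_a\ge2}n_a\le4j$. Averaging over the $j$ members proves the lemma. ∎

**Lemma A.4.** *Almost surely, the following holds for every set $I$ of samples. Four indices form a tetrad of $S=\sum_{i\in I}x_ix_i^\top$ if and only if one sample in $I$ contains all four and no other sample in $I$ contains two of them.*

*Proof.* The "if" direction is immediate. Conversely, the entries have a joint density. So almost surely the tetrad equations hold only when they are identities between nonzero polynomials.

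Suppose sample $i$ contains $\{a,b\}$ and sample $i'$ contains $\{c,e\}$. The monomial $x_{ia}x_{ib}x_{i'c}x_{i'e}$ then occurs in $S_{ab}S_{ce}$. In every monomial of $S_{ac}S_{be}$, the coordinates $a$ and $c$ belong to the same sample. Hence $i=i'$.

Both pairs are thus covered by one and the same sample, and by no other. The other two pairings are treated in the same way. ∎

We now run the decoder on the exact off-diagonal entries, which are the only entries it reads. Let $I\ne\emptyset$ be the set of samples not yet removed.

Apply Lemma A.3 to a connected component of $I$. Since $k\ge7$, some sample has three coordinates $a,b,c$ that belong to no other member of the component. Any other sample in $I$ that shares two coordinates with it lies in the component. By Lemma A.4, $\{a,b,c\}$ therefore forms a tetrad with each of the remaining $k-3$ coordinates of the sample. So step 1 finds a triple.

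Conversely, take any triple accepted in step 1. By Lemma A.4, all its tetrads belong to the unique sample in $I$ that contains $\{a,b\}$, and the entries used in step 2 come from that sample alone. Step 2 returns this sample up to sign, and step 3 removes it.

Finally, fix $D$. Over all sets $I$, only finitely many quantities are tested, and each is either zero or a fixed nonzero number. The input has error $O_P(\delta)$ by (5). The finitely many smooth operations of steps 2 and 3 keep the error at $O_P(\delta)$. With probability tending to one, the threshold $\sqrt\delta$ therefore decides every test correctly. Each round examines $O(d^4)$ quadruples. ∎

### A.9 Proof of Proposition 5.4

Take $\mathcal G$ to be the positive rescalings of the neurons, so that $K$ is trivial and (A1) holds. Let $\Omega$ be the set where $w_j^\top x_i\ne0$ for all $i,j$. The first-order change of the function is

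$$\sum_j\mathbf 1\{w_j^\top x>0\}\,(\dot u_jw_j+u_j\dot w_j)^\top x.$$

Suppose this vanishes for almost every $x$. Comparing adjacent linear pieces across the $j$th hyperplane gives $\dot u_jw_j+u_j\dot w_j=0$, so $\dot\theta\in\mathfrak g\theta^\circ$. The population Fisher matrix is thus positive definite on $\mathcal V$, and (A2) follows for large $N$ from the law of large numbers. By (7), gradient flow started near $\theta^\circ$ has length $O(\sqrt{L(\theta_0)})$ and converges to $M$, which gives (A3).

For neuron $j$, with labels drawn from the model,

$$\mathbb E\big[|g_{w_j}|^2-g_{u_j}^2\mid x\big]=\mathbf 1\{w_j^\top x>0\}\big(u_j^2|x|^2-(w_j^\top x)^2\big).$$

Theorem 4.1 and $u_j^2=|w_j|^2+O_P(\kappa)$ now give (6).

By Lemmas A.1 and A.2, $\theta_t=\theta^\circ+O_P(\delta)$. Multiply (6) by $N$ and subtract the known inputs. Up to $O_P(\delta)$, what remains is zero for a neuron inactive on $x_N$. For an active neuron it is

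$$\langle I-\hat w_j\hat w_j^\top,\ x_Nx_N^\top\rangle,$$

which is almost surely positive. Thresholding at $\sqrt\delta$ identifies the active neurons.

For $m\ge2$, the map $X\mapsto(\operatorname{Tr}X)I-X$ is invertible. By the spanning assumption, these linear equations determine $x_Nx_N^\top$. Any active neuron then fixes the sign of $x_N$. ∎
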